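\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Global convergence of distance-based shield formation with one-sided Delaunay links and three ground agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
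A team of unmanned aerial vehicles (UAVs) can form a shield around a protected point by regulating distances along a Delaunay mesh on a virtual surface. The gradient law of Guinaldo et al.\ for this task has only a local guarantee. We obtain a global one by letting the links pull but not push. Three agents hold their places on the ground, in a triangle around the protected point. Every other agent also regulates its range to that point, which on a hemisphere is the original surface term. If the graph contains a weighted Delaunay graph of the target bearings, the team converges to the target whenever these other agents start above the ground. This holds for any number of agents and any positive gains. For generic targets, the weighted Delaunay triangulations are the only triangulations with this property, and two fixed agents never suffice for this law. On a weighted Delaunay triangulation, a small landing term makes the convergence exponential. With gains proportional to altitude, one Lyapunov function serves all graphs, which gives convergence under persistent switching. If the three ground agents sense one another, they need not be fixed, and convergence is almost global up to a rotation or reflection. Agents are modeled as points, and collisions between them are not addressed.
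\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many monitoring and protection tasks require a team of robots to take up a prescribed shape. In distance-based formation control, the shape is encoded by the lengths of the edges of a graph, and each agent descends the gradient of the squared length errors \citep{Oh2015,Krick2009}. The agents need neither communication nor a common orientation. The price is that the potential is not convex. Rigidity of the graph gives convergence from nearby states, but from other states the team may settle in a folded shape, and global stabilization is a long-standing difficulty \citep{Sun2015}.

Global results in the 3D space have relied on additional structure. Park et al.\ use a complete graph \citep{Park2018}. Liu and de Queiroz control additional variables on a leader-follower graph built from tetrahedra \citep{Liu2021}. Han et al.\ exchange auxiliary states \citep{Han2018}. Affine formation control uses a precomputed stress matrix of a universally rigid framework, together with four leaders \citep{Zhao2018}. In the plane, recent work obtains almost global convergence on connected graphs by means of virtual phases \citep{ZhaoWu2026}, and a convex formulation on trees by combining lengths and angles \citep{Trees2026}.

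Guinaldo et al.\ \citep{Guinaldo2023} introduced a 3D problem with a sparse graph. A team of UAVs must form a \textit{shield} on a virtual quadric surface above the ground, and the graph is a Delaunay triangulation of that surface. They add a surface term to the usual potential, observe that it acts like a link to a virtual node at the protected point, and study local stability. Their analysis uses the Delaunay condition only as a source of rigidity, and it treats the ground as an obstacle that may create further local minima.

In this paper, we show that the virtual node, the ground and the Delaunay condition together give global convergence. We switch off a link whenever it is shorter than its target length, so that it acts as a cable. The link to the virtual node regulates the range to the protected point in both directions. Three agents, the \textit{anchors}, stay on the ground in a triangle around that point. The results are as follows.
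\begin{itemize}
\item If the graph contains a weighted Delaunay graph of the target, the team converges to the target from \textit{every} state in which the other agents are above the ground. Such a graph exists for every shield and has fewer than $3N$ edges, where $N$ is the number of agents. The controller uses no weights. On a weighted Delaunay triangulation, a small landing term gives an exponential rate (Theorem~\ref{thm:main}).
\item For generic targets the conditions are exact. The law is globally convergent on a triangulation if and only if the triangulation is weighted Delaunay and the anchors enclose the protected point (Theorem~\ref{thm:converse}).
\item If each agent multiplies its gains by its altitude, there is a Lyapunov function that does not depend on the graph. It gives an explicit $O(1/t)$ bound on the potential for a fixed graph, and convergence under persistent switching (Theorem~\ref{thm:switch}).
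\item With three more links, joining the anchors, no agent needs to be fixed. The shield then forms, up to a rotation or reflection, from almost every initial position of the anchors on the ground (Theorem~\ref{thm:free}).
\end{itemize}

Several ingredients come from other fields. One-sided distance penalties are a standard convex relaxation in localization \citep{Doherty2001,Soares2015}, and cable networks that are uniquely determined by their lengths go back to Connelly's spider webs \citep{Connelly1982}. Cables alone, however, cannot hold an agent outside the convex hull of the anchors, and the range term that holds up a shield is not convex. The stress in our uniqueness proof is due to Lov\'asz \citep{Lovasz2001}. Winter \citep{Winter2024} used a generalization of it to prove local rigidity of a convex polytope with cables on its edges and struts to an interior point. That framework is not globally rigid. The principle that one positive coordinate can certify global optimality is known for harmonic maps into a hemisphere \citep{Jager1979,Sandier1994} and for Ginzburg--Landau energies \citep{Ignat2020}, and it is related to the exactness of certain semidefinite relaxations \citep{Kim2003}. Our converse uses an argument of Roth and Whiteley \citep{Roth1981}. To our knowledge, the uniqueness theorem with three anchors, the convergence theorems and the common Lyapunov function are new.

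Section~\ref{sec:prelim} collects definitions and known results, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:building} constructs the graph and shows that it determines the shield. Section~\ref{sec:control} presents the control law and its analysis. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and graph theory}
The \textit{ground} is the plane $z=0$, and $\Hs$ is the closed half-space $z\geq0$. We write $\hat z=(0,0,1)^\top$, $\Pi$ for the orthogonal projection onto the ground, and $s^+=\max(s,0)$. Graphs $\cG=(\mathcal V,\cE)$ are undirected, with $\mathcal V=\{1,\dots,N\}$, and $\cN_i$ is the set of neighbors of $i$. We use Balinski's theorem: the edge graph of a three-dimensional convex polytope stays connected when at most two vertices are removed \citep{Ziegler1995}.

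\subsection{Delaunay triangulation}

\begin{definition}\label{def:target}
A \textit{target} is a list $q=(q_1,\dots,q_N)$ of nonzero points of $\Hs$, with heights $h_i=\hat z^\top q_i$, such that:
\begin{itemize}
\item the bearings $b_i=q_i/\|q_i\|$ are distinct;
\item the set $\cI=\{i:h_i>0\}$ is not empty;
\item the \textit{ground ring} $\cB=\{i:h_i=0\}$ encloses the origin.
\end{itemize}
A subset of $\cB$ \textit{encloses the origin} if the origin is interior, within the ground plane, to the convex hull of its points $q_i$.
\end{definition}

A \textit{triangulation} of the target is a family of triples of linearly independent bearings, using all the bearings, whose cones tile $\Hs$ face to face. Its edge graph is also called a triangulation.

\begin{definition}\label{def:delaunay}
Let $w_1,\dots,w_N>0$ be such that every $w_ib_i$ is a vertex of $P=\conv\{w_1b_1,\dots,w_Nb_N\}$. The edge graph of $P$ is a \textit{weighted Delaunay graph} of the target. It is a \textit{weighted Delaunay triangulation} if all the facets other than the base $P\cap\{z=0\}$ are triangles. The choice $w_i=1$ gives the \textit{Delaunay graph}.
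\end{definition}

Weighted Delaunay triangulations are also known as regular triangulations \citep{DeLoera2010}. The edges of the base join angularly consecutive members of $\cB$.

\subsection{Auxiliary results}
We use two classical theorems.

\textit{\L ojasiewicz inequality} \citep{Kurdyka1998}. Let $H:\R^n\to\R$ be $C^1$ and semialgebraic, let $K$ be compact and let $\ell\in\R$. There are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla H(x)\|\geq c|H(x)-\ell|^\theta$ for all $x\in K$ with $H(x)$ close enough to $\ell$.

\textit{Stiemke's alternative} \citep{Stiemke1915}. Let $A_1,\dots,A_m$ be linear forms on a finite-dimensional space. Exactly one of the following holds: $\sum_k\omega_kA_k=0$ for some $\omega_1,\dots,\omega_m>0$, or there is a $v$ with $A_k(v)\leq0$ for all $k$ and $A_k(v)<0$ for some $k$.

We also use the discrete Picone identity, which follows by expansion. For $a,b\in\R^3$ and $s,t>0$,
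\begin{equation}\label{eq:picone}
\|a-b\|^2-(s-t)\Big(\frac{\|a\|^2}{s}-\frac{\|b\|^2}{t}\Big)=st\,\Big\|\frac as-\frac bt\Big\|^2 .
\end{equation}

\section{Problem description}
\label{sec:problem}

\subsection{Agents model}
Agent $i$ has position $p_i\in\R^3$, height $z_i=\hat z^\top p_i$ and dynamics
\begin{equation}\label{eq:dyn}
\dot p_i=u_i .
\end{equation}
In its own frame, it measures the relative positions of its neighbors and of the protected point, which is the origin. A set $\cA\subseteq\cB$ of \textit{anchors} stays on the ground, and the agents in $\cF=\mathcal V\setminus\cA$ are \textit{free}. Unless stated otherwise, the anchors are fixed, with $p_a=q_a$.

\subsection{Shield model}
The shields of \citep{Guinaldo2023} lie on quadrics $\cS=\{f_\cS=0\}$, with $f_\cS(x)=x^\top Q_1x-1$. A ray from the origin meets such a surface at most once. Hence any set of distinct points of $\cS\cap\Hs$, not all on the ground and with a ground ring around the origin, is a target. Our results apply to every target, whether or not it lies on a quadric. We define
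\[
e_{ij}=\|p_i-p_j\|^2-\|q_i-q_j\|^2,\qquad f_i=\|p_i\|^2-\|q_i\|^2,\qquad \delta_i=p_i-q_i .
\]
Expanding the squares gives
\begin{equation}\label{eq:polar}
2(p_i-p_j)^\top(\delta_i-\delta_j)=e_{ij}+\|\delta_i-\delta_j\|^2,\qquad 2p_i^\top\delta_i=f_i+\|\delta_i\|^2 .
\end{equation}

\subsection{Gradient control}
On a hemisphere, and after rescaling $\kappa_2$, the law of \citep{Guinaldo2023} is
\begin{equation}\label{eq:old}
u_i=-\kappa_1\sum_{j\in\cN_i}e_{ij}(p_i-p_j)-\kappa_2f_ip_i .
\end{equation}
It can have attracting undesired equilibria above the ground, even with a Delaunay triangulation and three anchors that enclose the origin (Section~\ref{sec:ex1}).

\subsection{Problem statement}
\noindent\textbf{Problem 1.} \textit{Given a target $q$: I) find a sparse graph $\cG$; II) find a distributed gradient law, based on target distances, such that $p(t)\to q$ from every initial state with $z_i(0)>0$ for all $i\in\cF$.}

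For a target on $\cS$, this implies $e_{ij}\to0$ and $f_\cS(p_i)\to0$, which is the control objective of \citep{Guinaldo2023}. Part I is treated in Section~\ref{sec:building} and part II in Section~\ref{sec:control}.

\section{Shield building}
\label{sec:building}

The target positions may come from any method, such as the ring construction of \citep{Guinaldo2023}. The graph only has to contain a weighted Delaunay graph. The next result gives three ways to arrange this.

\begin{proposition}\label{prop:graphs}
\begin{enumerate}
\item[(i)] Every target has a Delaunay graph and a weighted Delaunay triangulation. Each has at most $3N-3-|\cB|$ edges.
\item[(ii)] Let the target lie on a sphere centered at the origin. Suppose that a triangulation passes the test of \citep{Guinaldo2023}: no target point is closer to the circumcenter of a triangle than its vertices are. Then it contains the Delaunay graph.
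\item[(iii)] Let the target consist of horizontal rings at heights $0=H_0<\dots<H_K$, each of which is the vertex set of its convex hull. Let $C_k$ be the projection of that hull onto the ground. Suppose that $C_{k+1}/H_{k+1}$ is interior to $C_k/H_k$ for $1\leq k<K$, that is, each ring is seen from the origin inside the previous one. Then the edges of the convex hulls of pairs of consecutive rings form a weighted Delaunay graph.
\end{enumerate}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Uniqueness of the shield}
In this subsection, $\cD$ is a weighted Delaunay graph of the target, and $\cE_\cI$ is the set of its edges with at least one end in $\cI$. We show that the ranges, together with \textit{upper bounds} on the edge lengths, determine the shield. The first step is the construction of \citep{Lovasz2001}, applied away from the base.

\begin{lemma}\label{lem:stress}
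There are numbers $\omega_{ij}=\omega_{ji}>0$, for $ij\in\cE_\cI$, and $\lambda_i$, for $i\in\cI$, such that
\begin{equation}\label{eq:stress}
\sum_{j:\,ij\in\cE_\cI}\omega_{ij}(q_i-q_j)=\lambda_iq_i,\qquad i\in\cI .
\end{equation}
\end{lemma}
\begin{proof}
The origin is interior to the base of $P$, so it lies on the plane of no other facet. Each other facet $F$ therefore has a vector $n_F$ such that $n_F^\top x\leq1$ on $P$, with equality exactly on $F$.

Let $F$ and $F'$ share the edge $ij\in\cE_\cI$. The vector $n_F-n_{F'}$ is orthogonal to $q_i$ and $q_j$. Off the edge, its scalar product is positive with points of $F$ and negative with points of $F'$. Naming the facets so that $F$ is on the side $\det(q_i,q_j,\cdot)\geq0$, we obtain
\begin{equation}\label{eq:dual}
n_F-n_{F'}=\omega_{ij}\,q_i\times q_j,\qquad \omega_{ij}=\omega_{ji}>0 .
\end{equation}
Sum over the edges at $i$. A facet with edges $ij$ and $ik$ appears once with each sign, because $\det(q_i,q_j,q_k)=-\det(q_i,q_k,q_j)$. Thus $q_i\times\sum_j\omega_{ij}q_j=0$, which is \eqref{eq:stress}.
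\end{proof}

The second step uses the fact that, seen from the origin, the ground ring follows a shortest path from each anchor to the next.

\begin{lemma}\label{lem:ring}
Let $\cA$ enclose the origin. Let $\varepsilon(p)$ be the largest of the numbers $|f_j|$, for $j\in\cB$, and $e_{jk}^+$, for $j,k$ consecutive in $\cB$. There is a constant $C$ such that, for every position of the free agents,
\[
\|\Pi\delta_i\|\leq C\varepsilon(p),\qquad i\in\cB .
\]
\end{lemma}
\begin{proof}
Let $i\in\cB\setminus\cA$ lie between the consecutive anchors $a$ and $b$. Put $\alpha=\angle(q_a,q_i)$ and $\beta=\angle(q_i,q_b)$. Since $\cA$ encloses the origin, $\alpha+\beta=\angle(q_a,q_b)<\pi$.

Suppose that $\varepsilon$ is small. For consecutive $j,k$, the law of cosines gives $\cos\angle(p_j,p_k)\geq\cos\angle(q_j,q_k)-O(\varepsilon)$. Since $\angle(q_j,q_k)\in(0,\pi)$, it follows that $\angle(p_j,p_k)\leq\angle(q_j,q_k)+O(\varepsilon)$. The triangle inequality for angles then gives
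\[
\angle(q_a,p_i)\leq\alpha+O(\varepsilon),\qquad \angle(p_i,q_b)\leq\beta+O(\varepsilon),
\]
and it also shows that these two angles add up to at least $\alpha+\beta$. They are therefore within $O(\varepsilon)$ of $\alpha$ and $\beta$. Hence $q_a^\top\delta_i$ and $q_b^\top\delta_i$ are $O(\varepsilon)$. The vectors $q_a,q_b$ span the ground, which proves the bound for $\varepsilon$ up to some $\varepsilon_0>0$. For $\varepsilon>\varepsilon_0$, it follows from $\|\delta_i\|\leq2\|q_i\|+\sqrt\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $\cA$ enclose the origin. Suppose that $p\in\Hs^N$ satisfies $p_a=q_a$ for $a\in\cA$, $f_i=0$ for all $i$, and $e_{ij}\leq0$ on the edges of a weighted Delaunay graph of $q$. Then $p=q$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Control law}
\label{sec:control}

Let $\kappa_1,\kappa_2>0$ and $\kappa_3\geq0$. As functions of the positions of the free agents, define
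\begin{equation}\label{eq:W}
W_0=\frac{\kappa_1}{4}\sum_{ij\in\cE}(e_{ij}^+)^2+\frac{\kappa_2}{4}\sum_{i\in\cF}f_i^2,\qquad
W=W_0+\frac{\kappa_3}{2}\sum_{i\in\cB\setminus\cA}z_i^2 .
\end{equation}
Both are $C^1$ and semialgebraic, with locally Lipschitz gradients. Let $\chi_i=1$ for $i\in\cB$ and $\chi_i=0$ otherwise. The free agents apply $u_i=-\nabla_{p_i}W$, that is,
\begin{equation}\label{eq:law}
u_i=-\kappa_1\sum_{j\in\cN_i}e_{ij}^+(p_i-p_j)-\kappa_2f_ip_i-\kappa_3\chi_iz_i\hat z .
\end{equation}

\begin{remark}
The last term is an optional landing term for the ground ring. With $\kappa_3=0$, the law differs from \eqref{eq:old} only in the positive part. An agent then needs its target range and the target lengths of its links, and it does not need to know the vertical direction. The numbers $w_i$ and $\omega_{ij}$ appear only in the proofs. On a surface other than a sphere, the range term replaces the surface term of \citep{Guinaldo2023}.
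\end{remark}

Let $M(p)$ be the symmetric matrix, indexed by $\cF$, with entries
\[
M_{ii}=\kappa_1\sum_{j\in\cN_i}e_{ij}^++\kappa_2f_i,\qquad M_{ij}=-\kappa_1e_{ij}^+\quad(ij\in\cE),
\]
and zeros elsewhere. Put $\tilde M=M+\kappa_3\,\mathrm{diag}(\chi_i)$. Since the anchors have height zero, the vector $z$ of heights of the free agents satisfies
\begin{equation}\label{eq:heights}
\dot z=-\tilde M(p)\,z .
\end{equation}
The off-diagonal entries of $\tilde M$ are never positive, because the links never push.

\subsection{Stability analysis}
Suppose that $\cG$ contains a weighted Delaunay graph and that $\cA$ encloses the origin. By Lemma~\ref{lem:ring}, there is $\bar\kappa>0$, depending only on the ground ring, the anchors, $\kappa_1$ and $\kappa_2$, such that
\begin{equation}\label{eq:kbar}
\bar\kappa\sum_{i\in\cB\setminus\cA}\|\Pi\delta_i\|^2\leq2W_0\qquad\text{for all }p .
\end{equation}
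Let $\delta$ be the stack vector of the errors of the free agents.

\begin{lemma}\label{lem:cert}
For all $p$,
\begin{equation}\label{eq:id}
2\,\delta^\top\nabla W=4W+\delta^\top(M\otimes I_3)\delta .
\end{equation}
If $0\leq\kappa_3\leq\bar\kappa$, then $W=0$ at every critical point of $W$ at which $\tilde M$ is positive semidefinite.
\end{lemma}
\begin{proof}
Identity \eqref{eq:id} follows from \eqref{eq:polar}, from $e_{ij}^+e_{ij}=(e_{ij}^+)^2$, and from $\hat z^\top\delta_i=z_i$ on $\cB$. On $\cB$ we also have $\|\delta_i\|^2=\|\Pi\delta_i\|^2+z_i^2$, so \eqref{eq:kbar} gives $\kappa_3\sum_{i\in\cB\setminus\cA}\|\delta_i\|^2\leq2W$. Therefore
\[
2\,\delta^\top\nabla W\geq2W+\delta^\top(\tilde M\otimes I_3)\delta ,
\]
which proves the second claim.
\end{proof}

The matrix in this optimality test is the one that drives the heights in \eqref{eq:heights}. If it had a negative eigenvalue at the limit of a trajectory, some height would grow without bound. This leads to the main result.

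\begin{theorem}\label{thm:main}
Let $\cG$ contain a weighted Delaunay graph of the target, let $\cA$ enclose the origin, and let $\kappa_1,\kappa_2>0$ and $0\leq\kappa_3\leq\bar\kappa$. Suppose that the anchors are fixed or, more generally, that they move continuously on the ground and converge exponentially to their targets. Then, for every initial state with $z_i(0)>0$ for all $i\in\cF$, the solution of \eqref{eq:dyn} and \eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] It exists for all $t\geq0$, and $z_i(t)>0$ for all $i\in\cF$.
\item[(ii)] It converges to $q$.
\item[(iii)] The convergence is exponential if $\cG$ contains a weighted Delaunay triangulation and either $\kappa_3>0$ or $\cA=\cB$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
By (i), no repulsive field is needed at the ground. Since the initial state is arbitrary, the theorem also covers the loss of agents of $\cI$, as long as one remains. It suffices to add the missing edges of the Delaunay graph of the surviving targets.
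\end{remark}

\subsection{Necessity of the conditions}
Fix the ground ring and regard $f_i$ and $e_{ij}$ as functions of $(p_i)_{i\in\cI}$. Call the target \textit{generic} if, for every set $\cE_0$ of pairs, the Jacobian of $\big((f_i)_{i\in\cI},(e_{ij})_{ij\in\cE_0}\big)$ has locally constant rank at $q$. The targets that are not generic lie in a proper algebraic subset of $\R^{3|\cI|}$.

\begin{theorem}\label{thm:converse}
Let $\cG$ be a triangulation of a generic target, let $\cA\subseteq\cB$ be a set of fixed anchors, and let $\kappa_3=0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Under \eqref{eq:law}, $p(t)\to q$ from every initial state with $z_i(0)>0$ for all $i\in\cF$.
\item[(b)] $\cG$ is a weighted Delaunay triangulation and $\cA$ encloses the origin.
\end{enumerate}
The condition on $\cA$ is necessary for (a) with any graph and any target. In particular, (a) requires at least three anchors.
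\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Switching topologies and second-order agents}
For a free agent with $z_i>0$, define
\[
\zeta_i=\delta_i-\frac{\|\delta_i\|^2}{2z_i}\,\hat z ,
\]
and put $\zeta_a=0$ for the anchors.

\begin{lemma}\label{lem:convex}
If all the free agents are above the ground, then for all $i$ and $j$,
\[
2p_i^\top\zeta_i=f_i,\qquad 2(p_i-p_j)^\top(\zeta_i-\zeta_j)\geq e_{ij}.
\]
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:polar}, and so does the second relation, with equality, when $i$ or $j$ is an anchor. When both are free, \eqref{eq:polar} and \eqref{eq:picone} show that the left-hand side equals $e_{ij}+z_iz_j\|\delta_i/z_i-\delta_j/z_j\|^2$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:convex} expresses a hidden convexity. Above the ground, $(\Pi p_i,\|p_i\|^2)$ are coordinates for agent $i$. In them, $f_i$ is affine and $e_{ij}$ is convex, and $-\zeta_i$ is the velocity of the straight motion toward the target.
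\end{remark}

Let $a_{ij}(t)=a_{ji}(t)$ and $a_i(t)$ be measurable functions with values in $[0,1]$. They describe which measurements are available at time $t$, and any pair of agents may be linked. Consider the law
\begin{equation}\label{eq:switch}
u_i=-z_i\Big(\kappa_1\sum_{j\neq i}a_{ij}(t)\,e_{ij}^+(p_i-p_j)+\kappa_2a_i(t)f_ip_i\Big),\qquad i\in\cF,
\end{equation}
and the functions
\[
\widehat W(t,p)=\frac{\kappa_1}{4}\sum_{i<j}a_{ij}(t)(e_{ij}^+)^2+\frac{\kappa_2}{4}\sum_{i\in\cF}a_i(t)f_i^2,\qquad
V(p)=\sum_{i\in\cF}\frac{\|p_i-q_i\|^2}{z_i}.
\]

\begin{theorem}\label{thm:switch}
Let the anchors be fixed, let $z_i(0)>0$ for all $i\in\cF$, and put $V_0=V(p(0))$. The solution of \eqref{eq:dyn} and \eqref{eq:switch} exists for all $t\geq0$, and the free agents stay above the ground. Moreover:
\begin{enumerate}
\item[(i)] $\dot V\leq-4\widehat W$ almost everywhere, and $z_i(t)\geq h_i^2/(V_0+2h_i)$ for $i\in\cI$.
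\item[(ii)] If the coefficients are constant, then $\widehat W(t,p(t))\leq V_0/(4t)$.
\item[(iii)] Let $\cA$ enclose the origin. Suppose that there are $T,\tau>0$ such that $a_i$, for every $i\in\cF$, and $a_{ij}$, for every edge of one weighted Delaunay graph, have integral at least $\tau$ on every interval of length $T$. Then $p(t)\to q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\nabla_{p_i}V=2\zeta_i/z_i$ and $u_i=-z_i\nabla_{p_i}\widehat W$. While the heights are positive, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:Vdot}
\dot V=-2\sum_{i\in\cF}\zeta_i^\top\nabla_{p_i}\widehat W\leq-4\widehat W .
\end{equation}
Hence $\|\delta_i\|^2\leq V_0z_i\leq V_0(h_i+\|\delta_i\|)$, and the solution is bounded. Then $\dot z_i/z_i$ is bounded, so no height vanishes in finite time. The lower bound in (i) follows from $(z_i-h_i)^2\leq V_0z_i$.

By \eqref{eq:Vdot}, $\int_0^\infty\widehat W\,dt\leq V_0/4$. With constant coefficients $\widehat W$ is nonincreasing, which gives (ii).

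For (iii), note that $\|\dot p\|\leq C\widehat W^{1/2}$, so the displacement during $[t,t+T]$ tends to zero. Let $W_0$ be the potential \eqref{eq:W} of the given weighted Delaunay graph. Then
\[
\tau W_0(p(t))\leq\int_t^{t+T}\widehat W(s,p(t))\,ds=\int_t^{t+T}\widehat W(s,p(s))\,ds+o(1)\to0 .
\]
By Theorem~\ref{thm:unique}, every limit point of $p(t)$ is $q$.
\end{proof}

Agents with inertia do need protection from the ground. We use the barrier of \citep{Guinaldo2023}, $U(z)=\frac{\kappa}{2}\big((1/z-1/\epsilon)^+\big)^2$ with $\kappa>0$. When the whole ground ring is fixed, it creates no undesired equilibrium.

\begin{corollary}\label{cor:second}
Let $\cG$ contain a weighted Delaunay graph, let $\cA=\cB$, and let $0<\epsilon\leq\min_{i\in\cI}h_i$. Then $q$ is the only critical point of $W_U=W_0+\sum_{i\in\cI}U(z_i)$ with the free agents above the ground. For $m_i,c_i>0$, every solution of
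\[
m_i\ddot p_i=-c_i\dot p_i-\nabla_{p_i}W_U,\qquad z_i(0)>0,\qquad i\in\cI,
\]
converges to $q$, whatever the initial velocities.
\end{corollary}
\begin{proof}
If $U'(z_i)\neq0$, then $U'(z_i)<0$ and $z_i<h_i$, so $\hat z^\top\zeta_i<0$. Together with Lemma~\ref{lem:convex}, this gives $\sum_i\zeta_i^\top\nabla_{p_i}W_U\geq2W_0$. A critical point therefore has $W_0=0$, and it equals $q$ by Theorem~\ref{thm:unique}. The energy $W_U+\frac12\sum_im_i\|\dot p_i\|^2$ has compact sublevel sets in the region $z_i>0$, and its derivative is $-\sum_ic_i\|\dot p_i\|^2$. LaSalle's principle completes the proof.
\end{proof}

\subsection{Deployment without fixed agents}
Let $\cA$ consist of three agents that enclose the origin in the target. Suppose that they start on the ground, sense one another, and apply
\begin{equation}\label{eq:trio}
u_a=-\sum_{b\in\cA}(p_a^\top p_b-q_a^\top q_b)\,p_b,\qquad a\in\cA .
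\end{equation}
Since $p_a^\top p_b-q_a^\top q_b=\frac12(f_a+f_b-e_{ab})$, this law also depends only on target distances and can be computed in local frames.

\begin{theorem}\label{thm:free}
Let $\cG$ and the gains be as in Theorem~\ref{thm:main}. Let the three anchors apply \eqref{eq:trio} and the other agents \eqref{eq:law}. Suppose that $z_i(0)>0$ for all $i\in\cF$ and that $\sum_{a\in\cA}q_ap_a(0)^\top$ has rank two, which holds for almost every position of the anchors on the ground. Then there is an orthogonal matrix $O$, with $O\hat z=\hat z$, such that $p_i(t)\to Oq_i$ for all $i$. The convergence is exponential under the conditions of Theorem~\ref{thm:main}(iii).
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: links that push}
\label{sec:ex1}
On the unit hemisphere, take the anchors
\[
q_1=(\cos\alpha,\sin\alpha,0),\quad q_2=(-\cos\alpha,\sin\alpha,0),\quad q_3=(0,-1,0),
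\]
and the free agents $q_4=(0,1,0)$ and $q_5=(0,1,1)/\sqrt2$. The Delaunay graph is that of a pyramid with apex $5$.

For $\alpha=0$, the state $p_4=(0,0,1)$, $p_5=q_5$ satisfies all the length and range constraints exactly. Their Jacobian is injective there, because $\{q_1,q_3,q_5\}$ and $\{q_1,q_5,p_4\}$ are bases of $\R^3$. This state is thus a nondegenerate minimum of the potential of \eqref{eq:old}. By the implicit function theorem, a nondegenerate minimum persists nearby for small $\alpha>0$.

For such $\alpha$ the anchors enclose the origin. Under \eqref{eq:old}, agent $4$ remains near the zenith for an open set of initial states above the ground. Under \eqref{eq:law}, the team reaches $q$ from all these states.

\subsection{Example 2: a twisted triangulation}
On the unit hemisphere, place three anchors at azimuths $2\pi k/3$. Place three free agents at a common height in $(0,1)$, at azimuths $2\pi k/3+\beta$. Link the free agents to one another, and link the $k$th of them to anchors $k$ and $k-1$. For small $|\beta|$ this is a triangulation.

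For $\beta\leq0$ it contains the Delaunay graph, so \eqref{eq:law} is globally convergent. For $\beta>0$, a small rotation of the upper triangle toward smaller azimuths shortens all six links to the anchors, so $q$ is not an isolated equilibrium. The triangulation is rigid as a bar framework in both cases, so rigidity does not decide the outcome.

At $\beta=0$, the same rotation shortens three links to first order and lengthens none. By Stiemke's alternative and Lemma~\ref{lem:stress}, the triangulation itself is not weighted Delaunay. Genericity therefore cannot be dropped from Theorem~\ref{thm:converse}.

\section{Conclusions}
\label{sec:conclusions}
A shield can be formed from any initial state above the ground by a distance-based gradient law, if the links only pull, each agent regulates its range to the protected point, and three ground agents enclose that point. For generic targets, the weighted Delaunay condition is exactly what a triangulation needs for this law to succeed. Variants of the law handle persistent switching, mobile anchors and, when the ground ring is fixed, second-order agents.

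The analysis treats the agents as points, and adding repulsion between them would destroy the sign pattern in \eqref{eq:heights}. Global convergence with collision avoidance therefore remains open. We have also not treated closed shields, or the surface term of \citep{Guinaldo2023} on quadrics other than the sphere, and we report no simulations or experiments.

\section*{Appendix. Proofs}

\subsection*{Proof of Proposition~\ref{prop:graphs}}
(i) Distinct points of a sphere are vertices of their convex hull, and they remain vertices for weights close to $1$. If four points $w_ib_i$ lie on a plane $n^\top x=1$, then $1/w_i=n^\top b_i$, so these four reciprocals satisfy a fixed nontrivial linear relation. Almost all weights avoid these relations, and then every facet except the base is a triangle. The edge count is Euler's formula for a disk with $|\cB|$ boundary edges.

(ii) Let the sphere have radius $\rho$. The circumcenter $m\neq0$ of a triangle is the point of its plane closest to the origin, and the squared circumradius is $\rho^2-\|m\|^2$. The test $\|q_l-m\|^2\geq\rho^2-\|m\|^2$ is equivalent to $m^\top q_l\leq\|m\|^2$. Each triangle therefore lies in a facet of $\conv\{q_1,\dots,q_N\}$ other than the base. Since their cones tile $\Hs$, the triangles tile these facets, and so they include all their edges.

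(iii) Multiply ring $k$ by $t^k$, with $t>1$, and let $P_k$ be the convex hull of the scaled rings $k$ and $k+1$. For a horizontal unit vector $u$, the lateral face of $P_k$ in direction $u$ is spanned by the points of each of the two rings that maximize $u^\top x$. The edge graph of $P_k$ is thus the same as for the unscaled rings.

Put $\sigma_k(u)=\max_{x\in C_k}u^\top x$. The support function of a horizontal section of $P_k$ is affine in the height, with slope
\[
s_k(u)=\frac{t\sigma_{k+1}(u)-\sigma_k(u)}{tH_{k+1}-H_k}.
\]
As $t\to\infty$, this tends uniformly to $\sigma_{k+1}(u)/H_{k+1}$. By hypothesis, $s_0(u)>s_1(u)>\cdots$ for all $u$ when $t$ is large. The support function of the sections of $\bigcup_kP_k$ is then concave in the height, with a strict change of slope at each intermediate ring. So the union is a convex polytope whose lateral faces are those of the $P_k$. It has the stated vertices and edges.

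\subsection*{Proof of Theorem~\ref{thm:unique}}
For $i\in\cB$, Lemma~\ref{lem:ring} gives $\Pi p_i=q_i$. Since $\|p_i\|=\|q_i\|$, we get $\delta_i=0$ on $\cB$.

Take $\omega$ and $\lambda$ from Lemma~\ref{lem:stress}. In the following expression, the terms that are linear in $\delta$ cancel by \eqref{eq:stress}:
\begin{equation}\label{eq:u1}
0\geq\sum_{ij\in\cE_\cI}\omega_{ij}e_{ij}-\sum_{i\in\cI}\lambda_if_i
=\sum_{ij\in\cE_\cI}\omega_{ij}\|\delta_i-\delta_j\|^2-\sum_{i\in\cI}\lambda_i\|\delta_i\|^2 .
\end{equation}
The vertical component of \eqref{eq:stress} gives $\lambda_i=\sum_j\omega_{ij}(h_i-h_j)/h_i$. Substitute this in \eqref{eq:u1}. An edge with one end in $\cB$ contributes zero. By \eqref{eq:picone}, the right-hand side becomes
\[
\sum_{ij\in\cE_\cI,\ i,j\in\cI}\omega_{ij}h_ih_j\Big\|\frac{\delta_i}{h_i}-\frac{\delta_j}{h_j}\Big\|^2\geq0 .
\]
Both sides of \eqref{eq:u1} therefore vanish. It follows that $e_{ij}=0$ on $\cE_\cI$. It also follows that, on each connected component $J$ of the subgraph induced by $\cI$, there is a vector $v$ with $\delta_i=h_iv$ for all $i\in J$.

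If $j\in\cB$ is adjacent to $i\in J$, then $0=e_{ij}-f_i=-2h_iq_j^\top v$. The set $J$ has at least three neighbors in $\cB$. Otherwise, removing its neighbors would separate it from a remaining vertex of $\cB$, against Balinski's theorem. Three distinct bearings on the ground span the ground, so $v$ is vertical. Thus $p_i$ and $q_i$ have the same projection and the same norm. Both lie in $\Hs$, so they are equal.

\subsection*{Proof of Theorem~\ref{thm:main}}
\textit{Step 1: boundedness and positivity.} Let $\rho$ exceed all the target ranges, all the initial ranges, and the ranges of the anchors at all times. Suppose that all the agents lie in the ball of radius $\rho$ and that a free agent has $\|p_i\|=\rho$. Then $p_i^\top(p_i-p_j)\geq0$ and $f_i>0$, so $p_i^\top u_i<0$. The agents therefore stay in this ball, and the solution exists for all $t\geq0$.

Equation \eqref{eq:heights} holds with the matrix $\tilde M(t)$ evaluated at the actual positions of all the agents. While $z\geq0$, it gives $\dot z_i\geq-\tilde M_{ii}(t)z_i$, where $\tilde M_{ii}$ is bounded. This proves (i).

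\textit{Step 2: convergence to a critical point.} Let $W$ be defined with the anchors at their targets. Since \eqref{eq:law} is Lipschitz on bounded sets, the free agents satisfy
\[
\dot p=-\nabla W(p)+\eta(t),\qquad \|\eta(t)\|\leq Cs(t),\qquad s(t)=e^{-\gamma t},
\]
for some $\gamma>0$. Put $H(p,s)=W(p)+Bs^2$. For large $B$,
\[
\dot H\leq-\|\nabla W\|^2+Cs\|\nabla W\|-2\gamma Bs^2\leq-\tfrac12\big(\|\nabla W\|^2+s^2\big).
\]
Thus $H$ decreases strictly to a limit $\ell$, and $\dot H\leq-c\|\nabla H\|\|\dot p\|$ for some $c>0$. For large $t$, the \L ojasiewicz inequality gives
\begin{equation}\label{eq:length}
\frac{d}{dt}(H-\ell)^{1-\theta}\leq-c'\|\dot p\|,\qquad c'>0 .
\end{equation}
The trajectory has finite length, so it converges to some $\bar p\in\Hs^N$. Since $\|\nabla W\|^2$ is integrable in time, $\nabla W(\bar p)=0$.

\textit{Step 3: the limit is the target.} We have $\tilde M(t)\to\bar M=\tilde M(\bar p)$. Suppose that the least eigenvalue of $\bar M$ is $-\mu<0$. Replacing the entries of a vector $v$ by their absolute values does not increase $v^\top\bar Mv$, so this eigenvalue has an eigenvector $v\geq0$.

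If $v_j=0$, then $(\tilde M(t)v)_j\leq0$ for all $t$, by the sign of the off-diagonal entries. If $v_j>0$, then $(\tilde M(t)v)_j\leq-\mu v_j/2$ for large $t$. Hence, for large $t$,
\[
\frac{d}{dt}\,v^\top z=-\big(\tilde M(t)v\big)^\top z\geq\frac\mu2\,v^\top z .
\]
Since $v^\top z>0$ by (i), this contradicts boundedness. So $\bar M$ is positive semidefinite. Lemma~\ref{lem:cert} gives $W(\bar p)=0$, and Theorem~\ref{thm:unique} gives $\bar p=q$. This proves (ii).

\textit{Step 4: the rate.} Under the hypotheses of (iii), we claim that $W\geq c\|\delta\|^2$ near $q$, for some $c>0$. Otherwise there is a sequence with $\delta\to0$, $W/\|\delta\|^2\to0$ and $\delta/\|\delta\|\to v\neq0$. Put $v_a=0$ for the anchors. Then $v_i=0$ for all $i\in\cB$: for a free agent of $\cB$, the horizontal part vanishes by \eqref{eq:kbar} and the vertical part vanishes because $\kappa_3>0$. Dividing $f_i$ and $e_{ij}$ by $\|\delta\|$, we also obtain
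\[
q_i^\top v_i=0\quad(i\in\cI),\qquad (q_i-q_j)^\top(v_i-v_j)\leq0\quad(ij\in\cE).
\]
Apply Lemma~\ref{lem:stress} to the weighted Delaunay triangulation. It gives
\[
\sum_{ij\in\cE_\cI}\omega_{ij}(q_i-q_j)^\top(v_i-v_j)=\sum_{i\in\cI}\lambda_iq_i^\top v_i=0,
\]
so every term on the left is zero.

Let $ijk$ be a triangle with $v_i=v_j=0$ and $k\in\cI$. Then $v_k$ is orthogonal to the independent vectors $q_i,q_j,q_k$, so $v_k=0$. Starting at an edge of the base and moving through adjacent triangles, we get $v=0$. This contradiction proves the claim.

Since $M(q)=0$, we have $\|M\|=O(\|\delta\|)$. By \eqref{eq:id}, for large $t$,
\[
\frac{d}{dt}\|\delta\|^2=-4W-\delta^\top(M\otimes I_3)\delta+2\delta^\top\eta\leq-2c\|\delta\|^2+C'e^{-2\gamma t}.
\]
This proves (iii).

\subsection*{Proof of Theorem~\ref{thm:converse}}
Theorem~\ref{thm:main} shows that (b) implies (a).

For the converse, first observe that (a) fails if $W$ has a zero $\bar p\neq q$ in $\Hs^N$. Indeed, near $\bar p$ the estimate \eqref{eq:length} holds with $H=W$ and $\ell=0$, as long as $W>0$. It bounds the distance traveled in a neighborhood of $\bar p$ by $CW(p(0))^{1-\theta}$. Trajectories that start close enough to $\bar p$, with the free agents above the ground, therefore stay close to $\bar p$.

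\textit{The anchors.} Suppose that $\cA$ does not enclose the origin. Then there is a horizontal unit vector $n$ with $n^\top q_a\leq0$ for all $a\in\cA$. The fold $x\mapsto x-2(n^\top x)^+n$ fixes the anchors, preserves norms and heights, and increases no distance. It moves some point of $\cB$, because $\cB$ encloses the origin. The image of $q$ is thus another zero of $W$. This argument applies to any graph and any target.

\textit{The graph.} Assume (a), and let $\cE_\cI$ be the set of edges of $\cG$ with an end in $\cI$. These are exactly the edges shared by two triangles. Consider the space of all $v$ with $v_i=0$ on $\cB$ and $q_i^\top v_i=0$ on $\cI$. On it, apply Stiemke's alternative to the forms
\[
A_{ij}(v)=(q_i-q_j)^\top(v_i-v_j),\qquad ij\in\cE_\cI .
\]

Suppose that some $v\neq0$ has $A_{ij}(v)\leq0$ for all $ij$, and let $\cE_0$ be the set of edges with equality. Keep the ground ring fixed. By genericity and the constant rank theorem, the equations $f_i=0$, for $i\in\cI$, and $e_{ij}=0$, for $ij\in\cE_0$, define a manifold near $q$ to which $v$ is tangent. Along a curve in this manifold with initial velocity $v$, the remaining errors $e_{ij}$, $ij\in\cE_\cI$, become negative. This gives zeros of $W$ other than $q$, against (a).

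Hence $\sum\omega_{ij}A_{ij}=0$ for some positive $\omega_{ij}$, which means that \eqref{eq:stress} holds. We now reverse the construction of Lemma~\ref{lem:stress}, as in the classical Maxwell correspondence. The right-hand sides of \eqref{eq:dual} add up to zero around each $i\in\cI$, and the triangulated hemisphere is a disk. So there are vectors $n_F$, one for each triangle, that satisfy \eqref{eq:dual}.

Define $\varphi(x)=n_F^\top x$ on the cone of $F$. By \eqref{eq:dual}, $\varphi$ is continuous on $\Hs$, and its slope increases strictly across each common face of two cones. It is therefore convex along every segment that avoids the rays through the $q_i$. By continuity it is convex on $\Hs$, and so $\varphi(x)=\max_Fn_F^\top x$.

Choose $i\in\cI$, let $\bar n$ be the mean of the $n_F$ over the triangles at $i$, and put
\[
\psi(x)=\varphi(x)-\bar n^\top x+\hat z^\top x\geq0,\qquad x\in\Hs .
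\]
If $\psi(x)=0$, then $x$ is on the ground and $n_F^\top x$ is the same for all the triangles at $i$. By \eqref{eq:dual}, the second condition makes $x$ parallel to $q_i$, so $x=0$. Thus $P=\{x\in\Hs:\psi(x)\leq1\}$ is a bounded convex polytope. Its facets are the base and one triangle in each cone, and its vertices are the points $b_j/\psi(b_j)$. Therefore $\cG$ is the weighted Delaunay triangulation with weights $w_j=1/\psi(b_j)$.

\subsection*{Proof of Theorem~\ref{thm:free}}
The anchors stay on the ground. Let the rows of $X,X_*\in\R^{3\times2}$ be their horizontal positions and their targets. Then \eqref{eq:trio} reads
\[
\dot X=(X_*X_*^\top-XX^\top)X .
\]
This is the gradient flow of $\frac14\|XX^\top-X_*X_*^\top\|_F^2$, so $X$ is bounded. We use the standard reduction of such flows to a Riccati equation \citep{Helmke1994}.

Write $X_*X_*^\top=E\Lambda E^\top$, where $E\in\R^{3\times2}$ has orthonormal columns and $\Lambda$ is positive definite. Let $\nu$ be a unit vector orthogonal to these columns, and put $Y=E^\top X$, $y=\nu^\top X$ and $S=X^\top X$. Then
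\[
\dot Y=\Lambda Y-YS,\qquad \dot y=-yS .
\]
The rank hypothesis says that $Y(0)$ is invertible. Since $\frac{d}{dt}\det Y=(\operatorname{tr}\Lambda-\operatorname{tr}S)\det Y$, so is $Y(t)$. Put $r=yY^{-1}$ and $Z=(YY^\top)^{-1}$. Using $S=Y^\top(I+r^\top r)Y$, we find
\[
\dot r=-r\Lambda,\qquad \dot Z=-Z\Lambda-\Lambda Z+2(I+r^\top r).
\]
Hence $r\to0$ and $Z\to\Lambda^{-1}$ exponentially. It follows that $XX^\top=(E+\nu r)Z^{-1}(E+\nu r)^\top$ tends exponentially to $X_*X_*^\top$. Then $\dot X$ decays exponentially, and $X$ converges exponentially to a matrix whose rows have the same scalar products as those of $X_*$.

The anchors therefore converge exponentially to the points $Oq_a$, for some orthogonal $O$ that fixes $\hat z$. The target $(Oq_1,\dots,Oq_N)$ has the same lengths, ranges, weighted Delaunay graphs and constant $\bar\kappa$ as $q$. Theorem~\ref{thm:main}, applied to this target, completes the proof.

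\end{document}
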